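# Stable Recovery of Bivariate Exponential Sums from the Minimal Number of Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bivariate exponential sums are often reconstructed from samples along a few fixed lines. We determine how many lines are needed if the reconstruction is to be stable. Consider sums of at most $M$ terms, with complex coefficients and with real frequencies in a fixed disc, but without any separation. We prove that some set of $L$ lines permits a Lipschitz stable recovery of all these sums if and only if $(L+1)(L+2)>6M$. For lines through a common point, the condition is $\lfloor (L+2)^2/4\rfloor>2M$. These results do not bound the Lipschitz constant. On the integer grid $\{-n,\dots,n\}^2$, we obtain the constant $O(\sqrt M\log n)$ from $O(\sqrt M\log^6 n)$ fixed rows and columns, and we give a convex reconstruction method. If the frequencies are separated by a sufficiently large multiple of $1/n$, these lines determine every coefficient up to an absolute constant times the noise level. At this separation, provided that $M$ frequencies fit into one period, any error bound polynomial in $M$ requires at least of the order of $\sqrt M/\log M$ lines.

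*Key words and phrases*: Bivariate exponential sums, sampling along lines, stability, apolarity, sparse recovery

*AMS Mathematics Subject Classification*: 65T40, 94A12, 94A20, 13E10

## 1 Introduction

A signal with few frequencies is described by few parameters, and Prony's method finds them in one dimension from a short run of equidistant samples. In two dimensions, the model is a bivariate exponential sum

$$f(\mathbf x)=\sum_{j=1}^M c_je^{i\mathbf y_j\cdot\mathbf x},\qquad \mathbf y_j\in\mathbb R^2,\quad c_j\in\mathbb C,\tag{1}$$

whose *order* is its number of non-zero terms with distinct frequencies.

The methods in [15, 17] reduce (1) to univariate problems by sampling along lines. Extending a theorem of Rényi and Heppes [18, 10], Diederichs and Iske [5] showed that any $M+1$ pairwise non-parallel lines determine $f$, even if projected terms cancel. They asked whether this number remains sharp for arbitrary sets of lines. If only uniqueness is required, very few lines may be enough: for unweighted point sets, $O(\log M\log\log M)$ generic projections suffice [13]. The hyperbolic cross of [20, 6] determines every sum of order $M$, with frequencies taken modulo $2\pi$, and it lies on about $\sqrt{8M}$ lines. The results in [5, 6, 13] contain no bounds for noisy data.

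Such bounds are known on full grids for separated frequencies [4], and in one variable without separation [3]. For radial lines, [7] proves exact recovery of a fixed or random signal, with a sampling range governed by the separation of the projected frequencies. In compressed sensing, recovering all $M$-sparse signals from parallel lines takes $2M$ lines, unless the whole grid is sampled [1]. Rows and columns are combined in [16] for images with structured gradients.

In this paper, we find the number of fixed lines that is needed to recover all sums of order $M$ from noisy data. In Section 2, we reduce stability to a question about limits of exponential sums. In Section 3, we solve the resulting algebraic problem for polynomials that vanish on generic lines. This gives our main result, in Section 4: for bounded real frequencies, Lipschitz stable recovery from $L$ suitably placed lines is possible if and only if

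$$(L+1)(L+2)>6M.$$

Thus about $\sqrt{6M}$ lines are necessary and sufficient, whereas concurrent lines require about $\sqrt{8M}$. The proof does not bound the Lipschitz constant. In Section 5, we therefore show that $\sqrt M$ rows and columns of a grid, up to logarithmic factors in the grid size, give a well-conditioned problem. We also prove that the exponent $1/2$ is optimal even for frequencies separated at the resolution limit. Section 6 contains an example.

Vectors are set in bold. We write $\|f\|_G=\sup_G|f|$, and $\mathbb D$ is the closed unit disc. In Section 5, the letters $C,c$ denote positive absolute constants whose values may change.

## 2 Limits of Exponential Sums

For $\Omega>0$, let $\mathcal E_N(\Omega)$ be the set of sums of order at most $N$ with $\|\mathbf y_j\|_2\le\Omega$. We fix $\Omega$ and call a bounded set $G\subset\mathbb R^2$ *stable for order $M$* if there is a constant $\kappa<\infty$ with

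$$\|f-g\|_{\mathbb D}\le\kappa\,\|f-g\|_G\qquad\text{for all }f,g\in\mathcal E_M(\Omega).\tag{2}$$

This holds precisely if some method recovers every $f\in\mathcal E_M(\Omega)$ with error $O(\delta)$ from samples on $G$ with noise at most $\delta$. The differences in (2) range over $\mathcal E_{2M}(\Omega)$.

Let $\mathcal K_N(\Omega)$ be the closure of $\mathcal E_N(\Omega)$ under locally uniform convergence on $\mathbb C^2$. It is invariant under real translations. For an entire function $f$, let $\mathcal D(f)$ be the span of $f$ and all its partial derivatives, and put

$$f^*(\mathbf x)=\overline{f(-\overline{\mathbf x})},\qquad \rho(f)=\dim\big(\mathcal D(f)+\mathcal D(f^*)\big).$$

Since the frequencies in (1) are real, $f^*$ has the same frequencies as $f$. So $\rho$ extends the order of an exponential sum.

**Lemma 2.1.**

(a) *Every $f\in\mathcal K_N(\Omega)$ satisfies $\rho(f)\le N$.*

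(b) *Every sequence of non-zero $f_\nu\in\mathcal K_N(\Omega)$ has a subsequence which, after multiplication by constants, converges to a non-zero $f\in\mathcal K_N(\Omega)$. If $f_\nu\in\mathcal K_N(\Omega_\nu)$ with $\Omega_\nu\to0$, then $f$ is a polynomial.*

(c) *A bounded set $G$ is stable for order $M$ if and only if no non-zero element of $\mathcal K_{2M}(\Omega)$ vanishes on $G$.*

*Proof.* The number $\rho(f)$ is the rank of the matrix of Taylor coefficients of the derivatives of $f$ and $f^*$. Rank cannot increase in a limit, which gives (a).

A sum in $\mathcal E_N(\Omega)$ is annihilated by $\prod_{j=1}^N(\partial_a-iy_{j,a})$ for $a=1,2$. Hence, for every multi-index $\alpha$,

$$|\partial^\alpha\partial_a^Nf(0)|\le\sum_{k=1}^N\binom Nk\Omega^k\,|\partial^\alpha\partial_a^{N-k}f(0)|,\tag{3}$$

and this persists in $\mathcal K_N(\Omega)$. Put $J(f)=\max_{\alpha_1,\alpha_2<N}|\partial^\alpha f(0)|$. Induction gives $|\partial^\alpha f(0)|\le(1+\Omega)^{N|\alpha|}J(f)$. So $J(f)>0$ for $f\ne0$, and the set $\{f\in\mathcal K_N(\Omega):J(f)=1\}$ is compact. If $\Omega_\nu\to0$, then (3) shows that the limit satisfies $\partial_1^Nf=\partial_2^Nf=0$. This proves (b).

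If no non-zero element of $\mathcal K_{2M}(\Omega)$ vanishes on $G$, then $\|f\|_{\mathbb D}/\|f\|_G$ is continuous on this compact set, and (2) follows. Conversely, (2) extends to the closure. □

For polynomials, part (a) has a converse. The complex version is classical [14, 2]; here the frequencies must stay real.

**Lemma 2.2.** *A polynomial $f$ with $\rho(f)\le N$ belongs to $\mathcal K_N(\Omega)$ for every $\Omega>0$.*

*Proof.* The operators $T_a=-i\partial_a$ act on $V=\mathcal D(f)+\mathcal D(f^*)$ and commute with the conjugation $*$. In a basis fixed by $*$, they are commuting real nilpotent matrices. Moreover,

$$f(\mathbf x)=\big(e^{i(x_1T_1+x_2T_2)}f\big)(0).$$

If we replace $(T_1,T_2)$ by a nearby pair that is simultaneously diagonalizable over $\mathbb R$, the right-hand side becomes a sum of order at most $N$ with small real frequencies. So it suffices to show that every pair of commuting real matrices with real eigenvalues is a limit of such pairs.

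We use induction on the size. If one matrix has two distinct eigenvalues, we split the space into its generalized eigenspaces. Otherwise we may assume that both matrices are nilpotent. If $T_1$ is a single Jordan block, then $T_2=p(T_1)$ for a real polynomial $p$, and we perturb the diagonal of $T_1$.

In the remaining case, $W=\mathbb R^N/\operatorname{im}T_1$ has dimension $r\ge2$, where $N$ now denotes the size of the matrices. The nilpotent map induced by $T_2$ preserves the flag formed by the images of the spaces $\ker T_1^j$ in $W$. Refine this to a complete flag preserved by $T_2$. Lift an adapted basis to vectors $e_1,\dots,e_r$, each in $\ker T_1^j$ with the least possible $j$. These vectors generate the chains of a Jordan basis for $T_1$.

Let $R$ act as the scalar $l$ on the chain of $e_l$. Then $T_2+tR$ commutes with $T_1$, and it is triangular on $W$ with eigenvalues $t,2t,\dots,rt$. It has no other eigenvalues, because each $\operatorname{im}T_1^j/\operatorname{im}T_1^{j+1}$ is a quotient of $W$. For $t\ne0$, the pair $(T_1,T_2+tR)$ therefore falls under the first case. Let $t\to0$. □

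## 3 Polynomials Vanishing on Scattered Lines

A set of $L\ge1$ distinct lines is the zero set of

$$P(\mathbf x)=\prod_{j=1}^L(\mathbf a_j\cdot\mathbf x+b_j),\qquad\mathbf a_j\in\mathbb R^2\setminus\{0\},\quad b_j\in\mathbb R.\tag{4}$$

We wish to minimize $\rho$ over the non-zero polynomial multiples of $P$. We begin with $P$ itself.

**Lemma 3.1.** *We have $\rho(P)\le\lceil(L+1)(L+2)/3\rceil$. If all $b_j$ vanish, then $\rho(P)\le\lfloor(L+2)^2/4\rfloor$.*

*Proof.* Since $P^*(\mathbf x)=P(-\mathbf x)$, the space $\mathcal D(P)+\mathcal D(P^*)$ is generated by the even and odd parts of $P$. One has degree $L$, and the other has degree at most $L-1$. Apart from polynomials of degree less than $L-k$, we only need derivatives of order at most $k$ of the first and at most $k-1$ of the second. So

$$\rho(P)\le\binom{k+2}2+\binom{k+1}2+\binom{L-k+1}2.$$

The choice $k=\lfloor L/3\rfloor$ gives the first bound. If $P$ is homogeneous, the middle term is absent, and we choose $k=\lfloor L/2\rfloor$. □

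The main work is to show that, for generic lines, no multiple of $P$ does better. Let $S_m$ be the space of complex binary forms of degree $m$, with $S_{-1}=\{0\}$. A form $a$ *annihilates* $H$ if $a(\partial)H=0$. For $0\ne a\in S_r$, the operator $a(\partial)$ is adjoint to multiplication by $a$. Its kernel on any $S_m$ therefore has dimension at most $r$.

**Lemma 3.2.** *Outside a countable union of proper algebraic subsets, every pair $(F,F')\in S_L\times S_{L-1}$ has the following properties.*

(a) *Let $0\ne a\in S_r$. If $a$ annihilates a non-zero form divisible by $F$, then $2r\ge L+1$. If $a$ annihilates both $F$ and $F'$, then $3r\ge2L+1$.*

(b) *Let $e,k\ge0$ with $3k\le L-2e$, and let $Q_1,Q_2\in S_e$ be linearly independent. Then*
$$a(\partial)(FQ_1)+b(\partial)(FQ_2)\ne0\qquad\text{for all non-zero }(a,b)\in S_k\times S_k.$$

(c) *Let $e,k\ge0$ with $3k\le L-2e$, and let $0\ne Q\in S_e$ and $R\in S_{e-1}$. Then*
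$$a(\partial)(FQ)+b(\partial)(F'Q+FR)\ne0\qquad\text{for all non-zero }(a,b)\in S_k\times S_{k-1}.$$

*Proof.* In each case, we fix the degrees and bound the dimension of the set of exceptions.

(a) The projective pairs $([a],[H])$ with $a(\partial)H=0$ form a variety of dimension at most $2r-1$. Each $[H]$ has finitely many divisors. These fill the $L$-dimensional space of all $[F]$ only if $2r-1\ge L$. Similarly, the pairs $(F,F')$ annihilated by some $a$ lie in a set of dimension at most $3r$, inside a space of dimension $2L+1$.

(b) Fix $Q_1,Q_2$ and $(a,b)\ne0$. We claim that the linear operator

$$TF=a(\partial)(FQ_1)+b(\partial)(FQ_2)$$

has a kernel of dimension at most $k$ on $S_L$. The Wronskian of $Q_1,Q_2$ is not identically zero. After changing the linear coordinates to $(s,t)$ and changing the basis of the pencil, we may therefore assume

$$Q_1=t^e+O(s),\qquad Q_2=st^{e-1}+O(s^2).$$

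Let $u$ be the larger of the degree of $a(\partial)$ in $\partial_s$ and the degree of $b(\partial)$ in $\partial_s$ minus one. Let $\alpha$ be the coefficient of $\partial_s^u\partial_t^{k-u}$ in $a(\partial)$, and let $\beta$ be that of $\partial_s^{u+1}\partial_t^{k-u-1}$ in $b(\partial)$. Then $(\alpha,\beta)\ne0$.

Put $m=L+e$ and suppose that $F=s^jt^{L-j}+O(s^{j+1})$. The coefficient of $s^{j-u}$ in $TF$ is

$$\tau(j)=\alpha\,(j)_u\,(m-j)_{k-u}+\beta\,(j+1)_{u+1}\,(m-j-1)_{k-u-1},$$

where $(x)_l$ is the falling factorial and a term with zero coefficient is omitted. This is a polynomial in $j$ of degree at most $k$. It is clearly non-zero if $\alpha\beta=0$. Otherwise it equals

$$(j)_u\,(m-j-1)_{k-u-1}\,\big(\alpha(m-j)+\beta(j+1)\big),$$

which is non-zero as well. Hence the non-zero elements of $\ker T$ have at most $k$ different orders of vanishing at $s=0$, and the claim follows.

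The pencil depends on $2e-2$ parameters, and $[a:b]$ on $2k+1$. So the exceptional $F$ lie in a set of dimension at most $2e+3k-1<L+1$.

(c) For fixed $Q,R,a,b$, the expression is linear in $(F,F')$. If $b\ne0$, its restriction to $F=0$ has rank at least $L-(k-1)$. If $b=0$, its rank is at least $L+1-k$. The classes $[Q:R]$ and $[a:b]$ depend on $2e$ and $2k$ parameters. So the exceptions have codimension at least $L+1-3k-2e\ge1$. □

We also use Sylvester's theorem, see [12, Theorem 1.44]. If $0\ne H\in S_m$, and $r$ is the least degree of a non-zero form annihilating $H$, then

$$r\le\frac{m+2}2\qquad\text{and}\qquad\dim\mathcal D(H)=r(m+2-r).\tag{5}$$

**Theorem 3.3.** *For almost every choice of the $\mathbf a_j,b_j$ in (4), every non-zero complex polynomial $f$ divisible by $P$ satisfies*

$$\rho(f)\ge\frac{(L+1)(L+2)}3.$$

*If all $b_j$ vanish, then for almost every choice of the $\mathbf a_j$ every such $f$ satisfies $\rho(f)\ge\lfloor(L+2)^2/4\rfloor$.*

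*Proof.* Let $F$ and $F'$ be the homogeneous parts of $P$ of degrees $L$ and $L-1$. With complex parameters in (4), we obtain every pair $(F,F')$ in which $F$ has distinct factors. Hence Lemma 3.2 applies for almost all real parameters.

Let $f$ have degree $m=L+e$, and let $Q\ne0$ and $R$ be the parts of $f/P$ of degrees $e$ and $e-1$. Up to terms of lower degree,

$$f=FQ+(F'Q+FR)+\cdots,\qquad(-1)^mf^*=F\overline Q-(F'\overline Q+F\overline R)+\cdots,\tag{6}$$

where the bar conjugates coefficients.

*Step 1: multiples of high degree.* Passing to leading forms gives $\rho(f)\ge\dim\mathcal D(FQ)$. In (5) for $H=FQ$, we have $r\ge\lfloor L/2\rfloor+1$ by Lemma 3.2(a), and $m+2-r\ge\lceil L/2\rceil+1$. This uses only the genericity of $F$ and proves the second assertion. It also gives

$$\rho(f)\ge\frac{(L+1)(L+3+2e)}4,$$

which proves the first assertion if $6e\ge L-1$. From now on, let $L\ge6e+2$.

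*Step 2: a second leading form.* Put $H_1=FQ$. If $Q$ and $\overline Q$ are linearly independent, put $H_2=F\overline Q$. Otherwise, multiply $f$ by a constant so that $Q$ is real, and put $H_2=F'Q+F(R+\overline R)/2$. In this case, (6) shows that $(f-(-1)^mf^*)/2$ equals $H_2$ up to terms of degree less than $m-1$.

Let $W_i$ be the part of degree $i$ of $\mathcal D(H_1)+\mathcal D(H_2)$, and let $h(i)=\dim W_i$. Every non-zero element of $W_i$ is the leading form of an element of $\mathcal D(f)+\mathcal D(f^*)$. Therefore

$$\rho(f)\ge\sum_{i=0}^mh(i).$$

Write $L-2e=3k+\theta$ with $\theta\in\{0,1,2\}$. By Lemma 3.2(b) or (c),

$$h(m-j)\ge2j+1\qquad\text{for }0\le j\le k.\tag{7}$$

*Step 3: concavity.* For $0\le i\le m-1$, consider the maps

$$W_{i+1}\to W_i^2,\quad w\mapsto(\partial_1w,\partial_2w),\qquad\quad W_i^2\to W_{i-1},\quad(w_1,w_2)\mapsto\partial_2w_1-\partial_1w_2.$$

The first is injective, the second is surjective, and their composition is zero. So $h(i+1)+h(i-1)\le2h(i)$, with $h(-1)=0$. As $h$ is concave and integer-valued, it increases by at least one per step until it becomes non-increasing. Together with (7), this gives

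$$h(i)\ge\min\{i+1,\ 2k+1,\ 2(m-i)+1\}\qquad\text{for }0\le i\le m.\tag{8}$$

Summing (8), we find

$$\rho(f)\ge(m+1)(2k+1)-k(2k+1)-k(k+1)=\frac{m^2+3m+3-(m-3k)^2}3.$$

Since $m-3k=3e+\theta$, this reads

$$3\rho(f)-(L+1)(L+2)\ge2Le-8e^2+3e-6e\theta+1-\theta^2.\tag{9}$$

*Step 4: conclusion.* For $e\ge2$, the right-hand side of (9) is at least $4e^2-5e-3>0$, because $L\ge6e+2$. For $e=1$, we have $L\ge8+\theta$, and it is at least $12-4\theta-\theta^2\ge0$. For $e=0$, it equals $1-\theta^2$.

Only the case $e=0$, $L=3k+2$ remains, in which we are short by one dimension. Here $H_1,H_2$ are non-zero constant multiples of $F,F'$. By Lemma 3.2(a), no non-zero form of degree $2k+1$ annihilates both. Hence $W_{2k+1}=S_{2k+1}$, and $h(2k+1)=2k+2$ exceeds the bound in (8) by one. □

We remark that the dimension count for $P$ alone is that of a compressed algebra [11]. The essential point of Theorem 3.3 is that the bound holds for all multiples of $P$ at once.

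## 4 Stable Sampling along Scattered Lines

We can now determine the minimal number of lines. A set $G$ *samples* a union of lines $\Gamma$ if $G$ is bounded and contains, on each line of $\Gamma$, $2M$ equidistant points with step size less than $\pi/\Omega$.

**Theorem 4.1.** *Let $L,M\ge1$ and $\Omega>0$.*

(a) *If $(L+1)(L+2)\le6M$, then no bounded subset of a union of $L$ lines is stable for order $M$.*

(b) *If $(L+1)(L+2)>6M$, then for almost every union $\Gamma$ of $L$ lines there is an $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, every set that samples the dilate $\varepsilon\Gamma$ is stable for order $M$.*

(c) *If $\lfloor(L+2)^2/4\rfloor\le2M$, then no bounded subset of $L$ concurrent lines is stable for order $M$. Otherwise, for almost every choice of $L$ directions, every set that samples the corresponding lines through a given point is stable for order $M$.*

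*Proof.* (a) By Lemma 3.1, the polynomial $P$ in (4) has $\rho(P)\le2M$. By Lemma 2.2, it belongs to $\mathcal K_{2M}(\Omega)$. It vanishes on the lines, so Lemma 2.1(c) applies.

(b) The restriction of $f\in\mathcal K_{2M}(\Omega)$ to a line solves a linear differential equation of order $2M$ with constant coefficients and characteristic roots in $i[-\Omega,\Omega]$. Indeed, this holds for exponential sums and passes to limits. Such a solution is determined by $2M$ equidistant values with step size less than $\pi/\Omega$, since the corresponding confluent Vandermonde matrix is regular. So if $f$ vanishes on a set that samples a union of lines, it vanishes on these lines.

Let $\Gamma$ satisfy the conclusion of Theorem 3.3, and suppose that the assertion fails. By Lemma 2.1(c), there are $\varepsilon_\nu\to0$ and non-zero $f_\nu\in\mathcal K_{2M}(\Omega)$ vanishing on $\varepsilon_\nu\Gamma$. The functions $f_\nu(\varepsilon_\nu\,\cdot)$ lie in $\mathcal K_{2M}(\varepsilon_\nu\Omega)$ and vanish on $\Gamma$. Lemma 2.1 yields a non-zero polynomial $f$ that vanishes on $\Gamma$ and has $\rho(f)\le2M$. This polynomial is divisible by $P$. Hence $(L+1)(L+2)/3\le2M$, a contradiction.

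(c) By translation invariance, we may move the common point to the origin. Then $\varepsilon\Gamma=\Gamma$, and we repeat both arguments with the second bounds of Lemma 3.1 and Theorem 3.3. □

In particular, $M+1$ is the minimal number of lines for stable recovery only for $M=1$ and $M=2$. The difference between (b) and (c) comes from the offsets $b_j$. They give $P$ both an even and an odd part, and sums with real frequencies must reproduce both.

## 5 Reconstruction from Noisy Data

The constant $\kappa$ in Theorem 4.1 comes from compactness. We now obtain quantitative bounds on the grid $I^2$, where $I=\{-n,\dots,n\}$ and $n\ge2$. The frequencies are arbitrary real vectors, taken modulo $2\pi$, and we write

$$\hat f(\boldsymbol\omega)=\frac1{|I|^2}\sum_{\mathbf x\in I^2}f(\mathbf x)e^{-i\boldsymbol\omega\cdot\mathbf x}.$$

Fix $1\le M\le|I|^2$ and an accuracy $0<\varepsilon\le1/2$, and put

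$$\Lambda=\log(n/\varepsilon),\qquad k=\lceil\log_2(4|I|^5/\varepsilon)\rceil,\qquad s=(64k)^2M.$$

Note that $k\le C\Lambda$.

We first localize. For $t\in I$, let $h_t=n-|t|$ and $I_t=\{t-h_t,\dots,t+h_t\}$. The sets $\{x:|x-t|\le h_t/2\}$ cover $I$ already when $h_t$ is restricted to $0$, $n$ and the powers of two. So there is a set $\mathcal T$ of $O(\log n)$ centres and a partition of $I$ into non-empty sets $J_t\subset\{x:|x-t|\le h_t/2\}$, $t\in\mathcal T$.

Let $l_t=\lfloor h_t/(8k)\rfloor$, and let $u_t$ be the $k$-fold convolution of the uniform distribution on $\{-l_t,\dots,l_t\}$. Put

$$u_t'=u_t*\mathbf 1_{\{|x|\le h_t-2kl_t\}},\qquad\varphi_t(x)=(u_t*u_t')(x-t).$$

Then $0\le\varphi_t\le1$, the support of $\varphi_t$ lies in $I_t$, and $\varphi_t=1$ on $J_t$.

For $\mathbf t\in\mathcal T^2$, let $R_{\mathbf t}=I_{t_1}\times I_{t_2}$ and $\Phi_{\mathbf t}=\varphi_{t_1}\otimes\varphi_{t_2}$. Every function on $R_{\mathbf t}$ has a unique expansion

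$$g_{\mathbf v}=\sum_{\mathbf j\in Z}v_{\mathbf j}\chi_{\mathbf j}$$

in the characters of $Z=\mathbb Z/|I_{t_1}|\times\mathbb Z/|I_{t_2}|$. We write $\mathbf v_S$ for the restriction of $\mathbf v$ to an index set $S$.

**Lemma 5.1.** *Let $f$ have order at most $M$, and let $f\Phi_{\mathbf t}=g_{\mathbf v}$ on $R_{\mathbf t}$. Then there is a set $S\subset Z$ with $|S|\le s$ and $\|\mathbf v_{Z\setminus S}\|_1\le\varepsilon\|f\|_{I^2}/4$.*

*Proof.* We translate $\mathbf t$ to the origin and normalize $\|f\|_{I^2}=1$. Put $U=u_{t_1}\otimes u_{t_2}$ and $U'=u'_{t_1}\otimes u'_{t_2}$. The matrix

$$K(\mathbf j,\mathbf j')=\frac1{|Z|}\sum_{\mathbf x,\mathbf x'}f(\mathbf x+\mathbf x')\,U(\mathbf x)U'(\mathbf x')\,\chi_{\mathbf j}(-\mathbf x)\chi_{\mathbf j'}(-\mathbf x')$$

has rank at most $M$, and its diagonal is $\mathbf v$.

Let $\widetilde U(\mathbf j)=\sum_{\mathbf x}U(\mathbf x)\chi_{\mathbf j}(-\mathbf x)$, so that $|\widetilde U|\le1$. Since $|I_t|\le16k(2l_t+1)$, the uniform distribution on $\{-l_t,\dots,l_t\}$ has transform at most $8k/|j|$ in modulus at cyclic distance $|j|$ from zero. Thus $|\widetilde U(\mathbf j)|\le2^{-k}$ whenever $\mathbf j$ has cyclic maximum distance at least $16k$ from zero. The transform of $U'$ is at most $|Z||\widetilde U|$ in modulus.

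Expand $f=\sum_{\mathbf i}a_{\mathbf i}\chi_{\mathbf i}$ on $R_{\mathbf t}$. By Parseval's identity, $\sum|a_{\mathbf i}|\le|I|$. If $\mathbf j,\mathbf j'$ have distance at least $32k$, it follows that

$$|K(\mathbf j,\mathbf j')|\le\sum_{\mathbf i}|a_{\mathbf i}|\,|\widetilde U(\mathbf j-\mathbf i)|\,|\widetilde U(\mathbf j'-\mathbf i)|\le2^{-k}|I|.$$

Let $S=\{\mathbf j:|v_{\mathbf j}|>2^{-k}M|I|\}$. If $S$ contained $M+1$ points at mutual distances at least $32k$, they would give a strictly diagonally dominant submatrix of $K$, of rank $M+1$. So $S$ is covered by $M$ boxes of side less than $64k$. The remaining coefficients have total modulus at most $2^{-k}M|I|^3\le\varepsilon/4$. □

Next we choose the lines. We use the following consequence of the restricted isometry property of random partial Fourier matrices, see [19] and [8, Theorems 6.13 and 12.31]. For each $\sigma\ge1$ and each interval of $p$ integers, there is a probability measure $\mu$ on at most $C\sigma\log^4(2p)$ of its points such that

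$$\|\mathbf w_S\|_2\le\sigma^{-1/2}\|\mathbf w\|_1+C\|g_{\mathbf w}\|_{L^2(\mu)}\qquad\text{for all }\mathbf w\in\mathbb C^p\text{ and }|S|\le\sigma.\tag{10}$$

Here $g_{\mathbf w}$ is the univariate expansion in characters. The points are drawn at random, or all points are taken if $p$ is small. Let $\mu_t$ be such a measure on $I_t$ for $\sigma=\lceil64\sqrt s\rceil$.

The next lemma explains the square root. It is a quantitative form of the counting of fibres in [6].

**Lemma 5.2.** *Let $A\subset I$ contain the supports of all $\mu_t$, and let $G=(A\times I)\cup(I\times A)$. There is an absolute constant $C_1\ge1$ such that, on every $R_{\mathbf t}$,*

$$\|\mathbf v_S\|_1\le\tfrac14\|\mathbf v\|_1+C_1\sqrt s\,\|g_{\mathbf v}\|_{G\cap R_{\mathbf t}}\qquad\text{for all }\mathbf v\text{ and }|S|\le s.$$

*Proof.* Let $S_1$ be the union of those fibres $\{\mathbf j\in S:j_1=a\}$ that have at most $\sqrt s$ elements. Let $\mathbf v^a$ be the part of $\mathbf v$ with $j_1=a$, regarded as a univariate coefficient vector, and let $S^a$ be the corresponding fibre of $S_1$. By (10) and the Cauchy–Schwarz inequality,

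$$\|\mathbf v^a_{S^a}\|_1\le\tfrac18\|\mathbf v^a\|_1+C|S^a|^{1/2}\|g_{\mathbf v^a}\|_{L^2(\mu_{t_2})}.$$

For $x_2\in A\cap I_{t_2}$, Parseval's identity along the row gives

$$\sum_a|g_{\mathbf v^a}(x_2)|^2=\frac1{|I_{t_1}|}\sum_{x_1\in I_{t_1}}|g_{\mathbf v}(x_1,x_2)|^2\le\|g_{\mathbf v}\|_{G\cap R_{\mathbf t}}^2.$$

Summing over $a$, we obtain

$$\|\mathbf v_{S_1}\|_1\le\tfrac18\|\mathbf v\|_1+C\sqrt s\,\|g_{\mathbf v}\|_{G\cap R_{\mathbf t}}.$$

On $S\setminus S_1$, the index $j_1$ takes at most $\sqrt s$ values. So every fibre of this set with fixed $j_2$ has at most $\sqrt s$ elements, and the same argument applies with the coordinates exchanged. □

We add a few more lines. Let $\lambda_t$ be the uniform distribution on $J_t$. There is a probability measure $\nu_t$ on at most $C\sqrt s\log n$ points of $J_t$ with

$$\sup_{\xi\in\mathbb R}\Big|\int e^{i\xi x}\,d(\lambda_t-\nu_t)\Big|^2\le\frac1{8C_1\sqrt s}.\tag{11}$$

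Indeed, for $m\le|I|$ random points, Hoeffding's inequality on a grid of values $\xi$ with spacing $1/(nm)$ bounds the left-hand side by $C\log n/m$ with positive probability. If more than $|I|$ points would be needed, we take $\nu_t=\lambda_t$.

Let $A$ be the union of the supports of all $\mu_t$ and $\nu_t$. Then $G=(A\times I)\cup(I\times A)$ consists of at most $C\sqrt M\Lambda^6$ rows and columns. It depends only on $n$, $M$ and $\varepsilon$.

**Algorithm 5.3.** Let data $d:G\to\mathbb C$ and a noise level $\delta\ge0$ be given.

1. For each $\mathbf t\in\mathcal T^2$, compute a solution $\tilde{\mathbf v}^{\mathbf t}$ of the convex problem
$$\min\|\mathbf v\|_1\quad\text{subject to}\quad|g_{\mathbf v}-\Phi_{\mathbf t}d|\le\delta\ \text{ on }G\cap R_{\mathbf t}.$$
2. Define $\tilde f=g_{\tilde{\mathbf v}^{\mathbf t}}$ on $J_{t_1}\times J_{t_2}$.

This requires $O(\log^2n)$ second-order cone programs of size $O(n^2)$ each, in terms of unknowns and constraints.

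**Theorem 5.4.** *Let $f$ be any exponential sum of order at most $M$, and let $\|d-f\|_G\le\delta$. Then the output of Algorithm 5.3 satisfies*

$$\|f-\tilde f\|_{I^2}\le C\sqrt M\,\Lambda\,\delta+\varepsilon\|f\|_{I^2},\qquad\sup_{\boldsymbol\omega}\big|\widehat{(f-\tilde f)}(\boldsymbol\omega)\big|\le7\delta+\varepsilon\|f\|_{I^2}.$$

*Proof.* Fix $\mathbf t$, take $\mathbf v$ and $S$ from Lemma 5.1, and put $\mathbf z=\mathbf v-\tilde{\mathbf v}^{\mathbf t}$. The vector $\mathbf v$ is feasible. Hence $|g_{\mathbf z}|\le2\delta$ on $G\cap R_{\mathbf t}$ and $\|\tilde{\mathbf v}^{\mathbf t}\|_1\le\|\mathbf v\|_1$. The latter inequality implies $\|\mathbf z\|_1\le2\|\mathbf z_S\|_1+2\|\mathbf v_{Z\setminus S}\|_1$. With Lemmas 5.1 and 5.2, we conclude that

$$\|\mathbf z\|_1\le8C_1\sqrt s\,\delta+\varepsilon\|f\|_{I^2}.\tag{12}$$

Since $f-\tilde f=g_{\mathbf z}$ on $J_{t_1}\times J_{t_2}$, the first estimate follows.

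For the second, we use the blending identity, compare [9],

$$\lambda_{t_1}\otimes\lambda_{t_2}=\lambda_{t_1}\otimes\nu_{t_2}+\nu_{t_1}\otimes\lambda_{t_2}-\nu_{t_1}\otimes\nu_{t_2}+(\lambda_{t_1}-\nu_{t_1})\otimes(\lambda_{t_2}-\nu_{t_2}).$$

Integrate $g_{\mathbf z}(\mathbf x)e^{-i\boldsymbol\omega\cdot\mathbf x}$ against both sides. The first three measures on the right are supported in $G$, so each contributes at most $2\delta$. By (11) and (12), the last contributes at most

$$\frac{\|\mathbf z\|_1}{8C_1\sqrt s}\le\delta+\varepsilon\|f\|_{I^2}.$$

Finally, $\widehat{(f-\tilde f)}(\boldsymbol\omega)$ is a convex combination of these integrals over all $\mathbf t$. □

Even if the whole grid is sampled, the noise can change $\hat f$ by $\delta$. So the few lines lose only an absolute factor in the spectrum, apart from the term with $\varepsilon$. This carries over to the parameters. Let $\operatorname{dist}$ denote the maximum distance modulo $2\pi$. Frequencies are *$q$-separated* if their mutual distances are at least $q$.

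**Corollary 5.5.** *There is an absolute constant $C_0\ge\pi$ with the following property. For $n\ge2$ and $1\le M\le n^2$, there is a union $G$ of at most $C\sqrt M\log^6n$ rows and columns of $I^2$ such that, for all sums $f,f'$ of order at most $M$ with $\|f-f'\|_G\le\delta$, the following holds.*

(a) *We have $\|f-f'\|_{I^2}\le C\sqrt M\,(\log n)\,\delta$ and $\sup|\hat f-\hat f'|\le8\delta$.*

(b) *Suppose that each of the two sums has $C_0/n$-separated frequencies. Then there is a partial matching of their terms such that unmatched terms have coefficients of modulus at most $C\delta$, and matched terms $(c,\mathbf y)$, $(c',\mathbf y')$ satisfy*
$$|c-c'|\le C\delta,\qquad\max(|c|,|c'|)\operatorname{dist}(\mathbf y,\mathbf y')\le C\delta/n.$$

*Proof.* (a) Apply Theorem 5.4 to $f-f'$, with order $2M$, data $d=0$, and $\varepsilon$ a sufficiently small absolute multiple of $n^{-2}$. The algorithm returns zero. The first estimate gives the first claim, and hence $\varepsilon\|f-f'\|_{I^2}\le\delta$. The second estimate then gives the second claim.

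(b) Match frequencies of $f$ and $f'$ at distance at most $C_0/(3n)$. This produces groups of one or two terms, and different groups have distance more than $C_0/(3n)$. Assign to a pair the number

$$E=|c-c'|+\max(|c|,|c'|)\min\{1,n\operatorname{dist}(\mathbf y,\mathbf y')\},$$

and to a single term the number $E=|c|$. It suffices to show that the largest such number $E_*$ is at most $C\delta$. Let it be attained at $(c_0,\mathbf y_0)$ and $(c_0',\mathbf y_0')$, where by symmetry $|c_0|\ge|c_0'|$. For a single term, put $c_0'=0$ and $\mathbf y_0'=\mathbf y_0$.

With $m=\lfloor n/4\rfloor+1$, the Jackson kernel

$$K(\mathbf y)=\prod_{a=1}^2\Big(\frac{\sin(my_a/2)}{m\sin(y_a/2)}\Big)^4$$

has degree at most $n/2$ in each variable. It satisfies $K(0)=1$ and

$$|K|+n^{-1}|\nabla K|\le C(1+n\operatorname{dist}(\cdot,0))^{-4}.$$

Consider the trigonometric polynomials

$$T(\mathbf y)=K(\mathbf y-\mathbf y_0)\qquad\text{and}\qquad T(\mathbf y)=K(\mathbf y-\mathbf y_0)\big(1-e^{i\mathbf x\cdot(\mathbf y-\mathbf y_0')}\big),$$

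where $\mathbf x\in\mathbb Z^2$ and $\|\mathbf x\|_\infty\le n/2$. Both have degree at most $n$ in each variable and $L^1$ norm $O(n^{-2})$. By (a),

$$\Big|\sum_jc_jT(\mathbf y_j)-\sum_jc_j'T(\mathbf y_j')\Big|=\frac{|I|^2}{4\pi^2}\Big|\int_{[-\pi,\pi]^2}T\,(\hat f-\hat f')\Big|\le C\delta.$$

Any other group, at distance $r$ from $\mathbf y_0$, contributes at most $CE_*(1+nr)^{-4}$ to the left-hand side. By separation, these contributions add up to at most $CC_0^{-4}E_*$. Therefore

$$|c_0T(\mathbf y_0)-c_0'T(\mathbf y_0')|\le\eta:=C\delta+CC_0^{-4}E_*.$$

Put $\Delta=\min\{1,n\operatorname{dist}(\mathbf y_0,\mathbf y_0')\}$. We can choose $\mathbf x$ on a coordinate axis with $|1-e^{i\mathbf x\cdot(\mathbf y_0-\mathbf y_0')}|\ge c\Delta$. The second polynomial then gives $|c_0|\Delta\le C\eta$. Since $|1-K(\mathbf y_0'-\mathbf y_0)|\le C\Delta$, the first gives $|c_0-c_0'|\le C\eta$. Thus $E_*\le C\delta+CC_0^{-4}E_*$, with $C$ independent of $C_0$. A large $C_0$ completes the proof. □

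The instability in Theorem 4.1(a) is caused by colliding frequencies. We close this section by showing that separation at the resolution limit does not change the exponent $1/2$.

**Theorem 5.6.** *Let $\pi/n\le q\le2\pi/\sqrt M$, and let $\Gamma$ be any union of $L\ge1$ lines. There is a sum $f$ of order at most $M$, with $q$-separated frequencies and $\max_j|c_j|\ge1/M$, such that*

$$\|f\|_{\Gamma\cap[-n,n]^2}\le C\exp\Big(-\frac{c\sqrt M}{Lnq}\Big).$$

*Proof.* The set $q(\Gamma\cap[-n,n]^2)$ consists of at most $L$ segments of length at most $3nq$. Let $r\le1$ be a sufficiently small absolute multiple of $1/(Lnq)$. Then the $r$-neighbourhood of this set has area less than $4\pi^2$, so it misses some point $\mathbf a$ modulo $2\pi$.

Let $m=\lfloor(\sqrt M-1)/2\rfloor$, let $T_m$ be the Chebyshev polynomial, and put

$$p(t)=\frac{T_m(1+\cos t-\cos r)}{T_m(2-\cos r)}.$$

Then $p(0)=1$ and $|p|\le1$, while $|p(t)|\le2e^{-cmr}$ for $r\le|t|\le\pi$. The function

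$$f(\mathbf x)=p(qx_1-a_1)\,p(qx_2-a_2)$$

therefore satisfies the asserted bound. Its frequencies lie in $q\{-m,\dots,m\}^2$, a $q$-separated set of at most $M$ points. Since $f(\mathbf a/q)=1$, one coefficient has modulus at least $1/M$. □

Take $q=C_0/n$ and $2\le M\le(2\pi n/C_0)^2$, and compare $f$ with the zero sum. Any bound $M^a\delta$ for the coefficient error, with fixed $a\ge0$, then requires $L\ge c_a\sqrt M/\log M$, whatever the lines and the method. So the number of lines in Corollary 5.5 is optimal up to logarithmic factors. We do not know the best powers of the logarithms.

## 6 Example

Let $M=3$. By Theorem 4.1, two lines are never stable, and neither are three concurrent lines. The conclusion of Theorem 3.3 is invariant under affine maps, and all triangles are affinely equivalent. Hence the three side lines of any triangle become stable for order three after a sufficiently small dilation.

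For the lines $x_1=0$, $x_2=0$ and $x_1+x_2=b$, consider

$$f_\eta(\mathbf x)=\sin(\eta x_1)\,\sin(\eta x_2)\,\sin\big(\eta(x_1+x_2-b)\big),\qquad\eta>0.$$

This sum vanishes on all three lines. It has six non-zero frequencies and the constant term $\sin(\eta b)/4$. For $b\ne0$ and small $\eta$, its order is seven, which is the bound of Theorem 3.3. For $b=0$ or $\eta=\pi/|b|$, its order drops to six, and so it is the difference of two sums of order three. This shows that Theorem 4.1(b) needs both a bound on the frequencies and a restriction on the size of the arrangement.

Table 1 lists the numbers of lines for further values of $M$.

**Table 1: Numbers of lines for sums of order $M$**

| $M$ | 1 | 2 | 3 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|
| uniqueness for any non-parallel lines [5] | 2 | 3 | 4 | 5 | 11 | 101 | 1001 |
| minimum for stability, concurrent lines | 2 | 3 | 4 | 4 | 8 | 27 | 88 |
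| minimum for stability, arbitrary lines | 2 | 3 | 3 | 4 | 7 | 24 | 76 |
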